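\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\Geo}{\mathrm{Geo}}
\newcommand{\Nhd}{\mathrm{Nhd}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\title{Optimal estimation of touching change regions on spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Su, Chen and Wang estimate an unknown number $r$ of disc-shaped change regions on $\mathbb{S}^{d-1}$ from $n$ noisy observations at rate $\sqrt{\log n/n}$, provided that the regions are well separated. We show that for $d\ge3$ the minimax rate is $(d+\log r)/(ns)$, where $s$ is the squared signal-to-noise ratio truncated at one, and that separation is unnecessary. The regions may touch, even when they have the same mean, and they may cover most of the sphere. For a design density bounded above and below and radii between $\rho$ and $1$, our estimator attains this rate once $ns\rho^{d-1}$ exceeds a multiple of $\log(1/\rho)$. Below a smaller multiple, no estimator can count the regions. Neither the background mean, the jump sizes nor $\rho$ need be known, and the running time is $O(n\log^2n)$ in fixed dimension.
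\end{abstract}

\section{Introduction}

Measurements indexed by direction, such as temperatures over the globe, often depart from a common background on a few patches. One would like to know how many patches there are and where their boundaries lie. Both questions become harder when patches are close together, because the surroundings of one patch then no longer represent the background.

Su, Chen and Wang \cite{SCW} study this problem in a Gaussian signal-plus-noise model on $\mathbb{S}^{d-1}$. Their Theorem~1 gives a rate of order $\log n/n$ for a single region from a VC class. Their Theorem~2 concerns several discs, estimated by a procedure called CRISP. Suppose that the noise has unit variance, that all jumps have size at least $\theta$, and that all radii and all gaps between regions are at least a known number $\omega$. If
\begin{equation}\label{eq:old}
\omega^d\min(\theta^2,1)\gtrsim\sqrt{d\log n/n},
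\end{equation}
then CRISP finds the number of regions and estimates each with in-sample error of order $\theta^{-2}\sqrt{d\log n/n}$. Thus the guarantee loses a square root as soon as there is a second region.

For change points in a sequence, optimal thresholds and localisation rates are given by Verzelen et al.\ \cite{VFLR}. For a single halfspace, rates without a logarithm are known in noiseless classification under the uniform distribution \cite{Long,BLL}, and a single change plane in regression is studied in \cite{MBR}. Work on several spatial regions has mostly used lattices. Kou \cite{Kou} treats well-separated rectangles, as do Bonnerjee, Karmakar and Michailidis \cite{BKM} under dependent noise. Madrid Padilla, Yu and Rinaldo \cite{MYR} recover rectangular partitions, at rate $\log n/n$ under a regularity condition, when pieces with equal means are separated. Wang and Zheng \cite{WZ} allow irregular planar regions and obtain the rate $\log n/\sqrt n$; they assume separation, which they relax under stronger conditions on the signal.

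We improve Theorem~2 of \cite{SCW} in its rate, its signal condition and its geometric assumption (Theorem~\ref{thm:main}). For jumps of constant size, the error falls from $\sqrt{d\log n/n}$ to $(d+\log r)/n$. The smallest admissible radius falls from order $(\log n/n)^{1/(2d)}$ to order $(\log n/n)^{1/(d-1)}$. The gaps between regions may be zero. Lower bounds show that the rate and the signal condition are both optimal (Proposition~\ref{prop:lower}). Separation can be dropped because discs are curved: two discs that touch move apart again, and so leave background along most of each boundary.

Several of our tools are familiar. Scale-dependent thresholds come from \cite{DS}, sparse families of scanning sets from \cite{ADH,Walther}, and the multiscale test of constancy is of the kind used in \cite{FMS}. One step adapts the narrowest-over-threshold principle \cite{BCF}. Our treatment of neighbouring discs is in the spirit of Sullivan's disjoint spheres argument \cite{Sullivan}, and the final search rests on the local entropy method \cite{LeCam,BLL}.

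Section~\ref{sec:method} gives the model, the estimator and the results. Appendix~\ref{app:A} proves the upper bounds, Appendix~\ref{app:B} contains the lower bounds and the geometric lemmas, and Appendix~\ref{app:C} bounds the running time.

\subsection{Notation}

Let $[r]=\{1,\dots,r\}$ and $m=d-1$. Write $\nu$ for the uniform probability measure on $\mathbb{S}^{d-1}$ and $\Geo$ for geodesic distance. The closed disc with centre $x$ and radius $a$ is $B(x,a)$, and for $A=B(x,a)$ we put $tA=B(x,ta)$. The closed $t$-neighbourhood of a set $A$ is $\Nhd(A,t)$, and $|A|_{\cD}$ is the number of design points in $A$. Positive constants $C,c$ are universal unless subscripts such as $d$ or $\kappa$ show their dependence, and they may change from line to line.

\section{Change region estimation without separation}\label{sec:method}

We observe $(X_i,Y_i)$, $i\in[n]$, with
\[
Y_i=\mu(X_i)+\varepsilon_i,
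\]
where the $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of the design. The function $\mu$ equals $\mu^{(k)}$ on the change region $R_k$, $k\in[r]$, and $\mu^{(0)}$ on the remaining set, called the background. Put $\theta_k=|\mu^{(k)}-\mu^{(0)}|$ and $\theta=\min_k\theta_k$. As in \cite{SCW}, the in-sample and population losses are
\[
L_n(A,R)=n^{-1}\min\{|A\triangle R|_{\cD},|A\triangle R^c|_{\cD}\},\qquad
L(A,R)=\min\{P_X(A\triangle R),P_X(A\triangle R^c)\},
\]
where $P_X$ is the design distribution.

\subsection{Single change region}

The bound in Theorem~1 of \cite{SCW} has order $\sigma^2v\log n/(n\tau\theta^2)$, where $v$ is the VC dimension of the class of regions and $\tau=L_n(R_1,\emptyset)$. We first note that a routine least squares argument removes the factor $1/\tau$, for the same estimator and under the same hypotheses.

\begin{proposition}\label{prop:single}
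Let the design be fixed, $n\ge2$ and $r=1$, and let $R_1$ belong to a class $\mathcal A$ of VC dimension $v\ge1$. Let $\hat R\in\mathcal A$ maximise the absolute CUSUM statistic, or equivalently minimise the residual sum of squares of a fit that is constant on $\hat R$ and on $\hat R^c$. If $n\tau\theta^2>C\sigma^2v\log n$, then with probability at least $1-n^{-v}$,
\[
L_n(\hat R,R_1)\le\frac{C\sigma^2v\log n}{n\theta^2}.
\]
\end{proposition}

\subsection{Multiple change regions}

From now on $d\ge3$. We make two assumptions, with parameters $\kappa\ge1$ and $\gamma\in(0,1]$.
\begin{itemize}
\item[(A1)] The $X_i$ are independent with a common density $f$ with respect to $\nu$, and $1/\kappa\le f\le\kappa$.
\item[(A2)] The $R_k$ are discs with disjoint interiors and radii $\rho_k\in(0,\pi/2]$, and $\rho_j+\rho_k\le\pi-\gamma$ for $j\ne k$.
\end{itemize}
The last inequality only excludes two nearly complementary hemispheres. It holds with $\gamma=1$ whenever all radii are at most $1$. Define
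\[
\rho=\min_k\rho_k,\qquad s_k=\min(\theta_k^2/\sigma^2,1),\qquad s=\min_ks_k .
\]

The estimator takes as input $\sigma$, $\kappa$, $\gamma$ and a level $\alpha\in(0,1/2)$. It uses three constants, chosen in this order: $\zeta$ is small in terms of $d$, then $\eta$ is small in terms of $d$ and $\zeta$, and $C_0$ is large in terms of $d$ and $\kappa$. The first $\lceil n/2\rceil$ observations are used to find the regions, and the others to refine their boundaries.

We search for discs on which the mean looks constant and which cannot be enlarged. For each radius $a=2(1-\zeta)^j$, $j\ge0$, take a $\zeta a$-net of the sphere with at most $C_d(\zeta a)^{-m}$ points, and form the discs of radius $a$ centred at these points. Let $\cN$ be the resulting family, ordered by decreasing radius with ties broken in a fixed way. By taking $a\in((1-\zeta)^2t,(1-\zeta)t]$ we see that, for $t\le2$,
\begin{equation}\label{eq:net}
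B(x,t)\text{ contains some }B(x',a)\in\cN\text{ with }\Geo(x,x')\le\zeta t\text{ and }a\ge(1-2\zeta)t.
\end{equation}
Let $\bar Y_B$ be the average of the first-half responses in $B$, or zero if there are none. Let $\bar Y(x,t)$ be this average over a fixed choice of the disc in \eqref{eq:net}. For $0<t\le4$ put
\[
w(t)=\sigma\Bigl\{\frac{C_0\log(12/(\alpha t))}{nt^m}\Bigr\}^{1/2}
\]
if this is at most $\sigma$, and $w(t)=\infty$ otherwise. To $B\in\cN$ of radius $a$ attach the interval $I(B)=[\bar Y_B-w(a),\bar Y_B+w(a)]$.

Call $A\in\cN$ \emph{flat} if the intervals $I(B)$, for $B\in\cN$ with $B\subseteq A$, have a common point. Choose one such point as the \emph{fitted level} $\hat\mu(A)$. Call a flat disc $A$ \emph{dominant} if no earlier flat disc meets $(1-3\zeta)A$. Each region will produce exactly one dominant disc, but the background produces some too.

To tell the two kinds apart we must estimate $\mu^{(0)}$. A global median will not do, since the background may be small. For a dominant disc $A=B(x,a)$ with $a\le6/5$, choose three geodesic rays from $x$ with pairwise angles in $[1/100,1/50]$. Let $z_1,z_2,z_3$ lie on these rays at distance $(1+8\zeta)a$ from $x$, and let $\out(A)$ be the median of the three numbers $\bar Y(z_i,\zeta a)$. Call $A$ \emph{significant} if
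\[
|\bar Y(x,\zeta a)-\out(A)|>2w(\zeta a).
\]
Only finitely many discs can be significant.

Finally, we parametrise linearly the discs near a given disc $A=B(x,a)$ with $a\le2$. Write $z=x\cos\phi+\xi\sin\phi$, where $\phi\in[0,\pi]$ and the \emph{direction} $\xi$ is a unit vector in $x^\perp\cong\mathbb R^m$. For $b=(b_0,b_\perp)\in\mathbb R^d$ put
\begin{equation}\label{eq:coord}
T(z)=\frac{\cos a-\cos\phi}{\sin^2a},\qquad
V(z)=\Bigl(1,\ \sqrt m\,\frac{\sin\phi}{\sin a}\,\xi\Bigr),\qquad
D_b=\{z:T(z)\le b^\top V(z)\}.
\end{equation}
Then $D_0=A$. Put also $M=\sin^ma\big/\int_0^\pi\sin^{m-1}\phi\,d\phi$.

\begin{algorithm}\label{alg}\leavevmode
\begin{enumerate}
\item \emph{Resolution.} Let $A_*$ be the last significant disc and $\hat\rho$ its radius. If there is none, put $\hat\rho=1$. Let $h$ be the largest radius in $\cN$ not exceeding $\eta\gamma\hat\rho$. Members of $\cN$ of radius $h$ are called \emph{pixels}. Two numbers \emph{differ} if they are more than $4w(h)$ apart.
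\item \emph{Background.} If $A_*$ exists, put $\hat\mu_0=\out(A_*)$. Otherwise put $\hat\mu_0=\hat\mu(G)$, where $G$ is a flat disc of radius at least $\gamma/4$ whose fitted level differs from that of every dominant disc of radius at least $1$. If there is no such disc, take for $G$ the first flat disc.
\item \emph{Pilots.} Keep the dominant discs of radius at least $\hat\rho/4$ whose fitted levels differ from $\hat\mu_0$. Call them $A_1,\dots,A_{\hat r}$. In Steps 4 and 5, use for each $k$ the coordinates \eqref{eq:coord} of $A_k=B(x,a)$.
\item \emph{Linear program.} Let $\check b$ maximise $b_0$ subject to $\|b\|_\infty\le\sqrt\zeta$ and
\[
T(z)-b^\top V(z)\ge-16h/a
\]
for every $z\in2A_k$ that is the centre of a pixel whose average differs from $\hat\mu(A_k)$. If the program is infeasible, take $\check b=0$. Put $\check R_k=D_{\check b}$.
\item \emph{Refinement.} Put $H=2000\sqrt d\,h$ and $W_k=\mathbb S^{d-1}\setminus\bigcup_{j\ne k}\Nhd(\check R_j,H)$. Let $Z_i=1$ if $Y_i$ is closer to $\hat\mu(A_k)$ than to $\hat\mu_0$, and $Z_i=-1$ otherwise. Define
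\[
S(b)=\sum_{i>\lceil n/2\rceil}Z_i\one\{X_i\in W_k\cap D_b\},\qquad
u_l=\frac{500h}{2^la},\qquad
\Lambda_l=\frac{u_l}{256\kappa^2\sqrt d}\,\mathbb Z^d .
\]
Start from $b^{(0)}=\check b$. While $nMu_l>1$, let $b^{(l+1)}$ maximise $S$ over the points of $\Lambda_l$ within distance $2u_l$ of $b^{(l)}$. Output $\hat R_k=D_{\hat b}$, where $\hat b$ is the last iterate.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). There are constants $K_{d,\kappa}$ and $C_\kappa$ such that the following holds whenever
\begin{equation}\label{eq:signal}
ns(\gamma\rho)^{d-1}\ge K_{d,\kappa}\log\frac{2}{\alpha\gamma\rho}.
\end{equation}
On an event $\cE$ of probability at least $1-\alpha$, Algorithm~\ref{alg} returns $\hat r=r$ discs. They can be labelled so that, for all $k\in[r]$ and $t\ge0$,
\[
\PP\Bigl(\cE\cap\Bigl\{\max\{L_n(\hat R_k,R_k),L(\hat R_k,R_k)\}>\frac{C_\kappa(d+t)}{ns_k}\Bigr\}\Bigr)\le e^{-t}.
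\]
In particular, with probability at least $1-2\alpha$ we have $\hat r=r$ and
\[
\max\{L_n(\hat R_k,R_k),L(\hat R_k,R_k)\}\le\frac{C_\kappa\{d+\log(r/\alpha)\}}{ns_k}\quad\text{for all }k\in[r].
\]
If $r=0$, then $\hat r=0$ with probability at least $1-\alpha$, without condition \eqref{eq:signal}.
\end{theorem}

The error for a region depends only on its own jump, whatever the number and strength of its neighbours, and $C_\kappa$ does not depend on the dimension. For fixed $\alpha$ and uniform design, Proposition~\ref{prop:lower} shows that the rate $(d+\log r)/(ns)$ for $L$ is optimal up to a universal constant. It also shows that \eqref{eq:signal} with $\gamma=1$ is necessary for small $\rho$, up to a constant depending on $d$. Both lower bounds use well-separated regions, so touching regions are no harder to estimate, up to constants.

Corollary~1 of \cite{SCW} estimates the centre and radius of a single disc at rate $\sqrt{\log n/n}$. These parameters can also be estimated at rate $1/n$.

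\begin{corollary}\label{cor:param}
Under the assumptions of Theorem~\ref{thm:main}, with probability at least $1-2\alpha$, the centre and radius of every $\hat R_k$ are within
\[
\frac{C_{d,\kappa}\log(r/\alpha)}{ns_k\rho_k^{d-2}}
\]
of those of $R_k$. When $r=1$, this holds up to replacing $R_1$ by its complement.
\end{corollary}

Theorem~2 of \cite{SCW} is stated for fixed design points, but its proof uses a random design with a density bounded below. Theorem~\ref{thm:main} also bounds the density above, and its rate stops improving once $\theta_k>\sigma$, as it must for the loss $L$. For separated regions and the loss $L_n$, both features can be removed at the price of a logarithm.

\begin{proposition}\label{prop:sep}
Assume (A1) without the upper bound on $f$, together with (A2) and \eqref{eq:signal}. Suppose that the regions are at least $\gamma$ apart. In place of Step~5, let $\tilde R_k$ maximise
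\[
\sum_{i\in[n]:X_i\in D}\bigl\{(Y_i-\hat\mu_0)^2-(Y_i-\hat\mu(A_k))^2\bigr\}
\]
over discs $D\subseteq\Nhd(\check R_k,H)$. With probability at least $1-2\alpha$ we have $\hat r=r$ and, after relabelling,
\[
L_n(\tilde R_k,R_k)\le\frac{C\sigma^2\{d\log n+\log(r/\alpha)\}}{n\theta_k^2}\quad\text{for all }k\in[r].
\]
\end{proposition}

In the setting of \eqref{eq:old}, take $\gamma=\min(\omega,1)$ and $\alpha=n^{-2d-2}$. Then (A2) holds and $s(\gamma\rho)^{d-1}\ge c_d(s\omega^d)^2$. Hence \eqref{eq:old}, with a large enough constant, implies \eqref{eq:signal}. For $d\ge3$, Proposition~\ref{prop:sep} therefore replaces $\sqrt{d\log n/n}$ by $d\log n/n$ under the hypotheses used in \cite{SCW}.

\subsection{Limits to extension}

The restriction $d\ge3$ is needed even for separated regions. On the circle, two arcs with a common mean can exchange roles with the two complementary arcs. Some restriction like $\gamma>0$ is also needed, since two complementary hemispheres with equal means give a constant signal. We do not claim that the dependence of \eqref{eq:signal} on $\gamma$ or $d$ is optimal.

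Like \eqref{eq:old}, condition \eqref{eq:signal} pairs the smallest radius with the smallest jump. It would not suffice to impose it on each pair $(\rho_k,s_k)$ separately. To see this, fix $R_1$ and add finitely many discs so that the background has arbitrarily small measure $\tau_0$. Take a uniform design, $\mu^{(0)}=0$, $\mu^{(1)}=\sigma\sqrt{K/n}$ with $K$ large, and all other levels equal to $2\sigma$. Deleting $R_1$ and raising the background to $\mu^{(1)}$ changes $r$ at a Kullback--Leibler cost of only $K\tau_0/2$. Yet both models satisfy the separate conditions for large $n$.

Our results are theoretical. We have not optimised the constants, and a practical implementation would have to calibrate them.

\appendix
\section{Proofs of the upper bounds}\label{app:A}

\subsection{Proof of Proposition~\ref{prop:single}}

Let $\mu$ denote the vector of means and $\hat\mu$ the least squares fit. Let $\Pi_A$ be the projection onto the span of the constant vector and the indicator vectors of $A$ and $R_1$. From $\|Y-\hat\mu\|\le\|Y-\mu\|$ we get $\|\hat\mu-\mu\|\le2\|\Pi_{\hat R}\varepsilon\|$. By the Sauer--Shelah lemma there are at most $(n+1)^v$ such projections, each of rank at most three. A chi-squared tail bound gives $\|\hat\mu-\mu\|^2\le C\sigma^2v\log n$ with probability at least $1-n^{-v}$.

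A constant fitted to $p$ points of $R_1$ and $q$ points of $R_1^c$ has squared error at least $\theta^2\min(p,q)/2$. Adding this over $\hat R$ and $\hat R^c$ gives, as in \cite{SCW},
\[
\|\hat\mu-\mu\|^2\ge\tfrac12n\theta^2\min\{L_n(\hat R,R_1),\tau\}.
\]
The signal condition excludes the second term of the minimum. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We first control the noise in the first half of the sample. Steps 1--4 are then analysed deterministically, and Step~5 conditionally on that half. The geometric lemmas are in Appendix~\ref{app:lemmas}.

Call a disc \emph{pure} if $\mu$ is almost everywhere constant on it, and call that constant its level. Let $\cE$ be the event that, for every pure $B\in\cN$, the average $\bar Y_B$ is within $w(2a)$ of the level of $B$, where $a$ is its radius.

\begin{proposition}\label{prop:noise}
$\PP(\cE)\ge1-\alpha$.
\end{proposition}

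\begin{proof}
Let $B$ be pure with radius $a$ and $w(2a)<\infty$, and put $\ell=\log(6/(\alpha a))$. Then $n(2a)^m\ge C_0\ell$. The number of first-half points in $B$ is binomial with mean at least $c_dna^m/\kappa$. The Chernoff bound, followed by a Gaussian tail bound given the design, shows that the requirement on $B$ fails with probability at most $3\exp(-c_{d,\kappa}C_0\ell)$. For large $C_0$, the sum of $C_d(\zeta a)^{-m}(\alpha a/6)^{c_{d,\kappa}C_0}$ over all radii in $\cN$ is at most $\alpha$.
\end{proof}

On $\cE$, the definitions, \eqref{eq:net} and the monotonicity of $w$ give three facts.
\begin{itemize}
\item[(F1)] If $B\in\cN$ is pure, then $I(B)$ contains its level, and $B$ is flat.
\item[(F2)] If $B(x,t)$ is pure, then $\bar Y(x,t)$ is within $w(t)$ of its level.
\item[(F3)] If a flat disc $A$ contains a pure disc of radius $t$, then $\hat\mu(A)$ is within $2w(t/2)$ of the level of that disc.
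\end{itemize}
If $r=0$, it follows that no disc is significant and that Step~3 keeps nothing. So assume $r\ge1$. For large $K_{d,\kappa}$, condition \eqref{eq:signal} gives
\begin{equation}\label{eq:visible}
w(\eta\gamma\rho/4)\le\theta/20.
\end{equation}

A point $y\in\partial R_k$ is \emph{$t$-free} if $B(y,t)$ meets no other region. When $r=1$ every point is free, and Propositions~\ref{prop:dominant}, \ref{prop:lp} and \ref{prop:refine} hold, with the same proofs, for any radius $\rho_1\in[\rho,2]$. This will allow us to exchange a near-hemisphere with its complement.

The \emph{core} of a disc $A$ is $A^\circ=(1-7\zeta)A$. The next result describes all dominant discs.

\begin{proposition}\label{prop:dominant}
On $\cE$, for each $k$ there is a dominant disc $A_k$ with radius in $[(1-2\zeta)\rho_k,(1+\zeta)\rho_k]$ and centre within $3\zeta\rho_k$ of the centre of $R_k$, such that
\[
A_k^\circ\subseteq R_k\subseteq(1+6\zeta)A_k .
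\]
The core of every other dominant disc meets no region.
\end{proposition}

\begin{proof}
We first show that no flat disc contains $B(y,\zeta\rho_k)$ for any $y\in\partial R_k$. Put $t=\eta\gamma\rho$. By Lemma~\ref{lem:free}(a), there is a $t$-free point $y'$ within $C\sqrt\eta\,\rho_k$ of $y$, so $B(y',t)\subseteq B(y,\zeta\rho_k)$. The disc $B(y',t)$ contains two pure discs of radius $t/2$, one on each side of $\partial R_k$. Each contains a member of $\cN$ of radius at least $t/4$. By (F1) and \eqref{eq:visible}, the intervals of these two members are disjoint. This proves the claim.

Now let $B(x,a)$ be flat with $a>\zeta\rho_k$, and let $g$ be the distance from $x$ to the centre of $R_k$. The connected set $B(x,a-\zeta\rho_k)$ avoids $\partial R_k$. If it meets $R_k$, it is therefore contained in $R_k$. That is,
\begin{equation}\label{eq:nocross}
g\le a+(1-\zeta)\rho_k\quad\Longrightarrow\quad g+a\le(1+\zeta)\rho_k .
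\end{equation}

Define $A_k=B(x,a)$ to be the first flat disc that meets $(1-\zeta)R_k$. Applying \eqref{eq:net} to $R_k$ and using (F1), we get $a\ge(1-2\zeta)\rho_k$. Then \eqref{eq:nocross} gives the stated bounds on the radius and centre. It also gives $(1-3\zeta)A_k\subseteq(1-\zeta)R_k$, so $A_k$ is dominant. The outer inclusion follows from $\rho_k+g\le(1+3\zeta)\rho_k\le(1+6\zeta)a$.

Conversely, let $A=B(x,a)$ be dominant, and suppose that $p\in A^\circ\cap R_k$. If $\rho_k\ge(1+3\zeta)a$, then $R_k$ contains a disc of radius $(1+3\zeta)a$ that contains $p$. By \eqref{eq:net} and (F1), this disc contains a flat disc of radius greater than $a$ at distance at most $4\zeta a$ from $p$. That flat disc meets $(1-3\zeta)A$, which contradicts dominance.

Hence $\rho_k<(1+3\zeta)a$. Then $g\le(1-7\zeta)a+\rho_k\le a+(1-\zeta)\rho_k$, and \eqref{eq:nocross} yields $g\le6\zeta\rho_k$. Thus $x\in(1-\zeta)R_k$, so $A_k$ is not later than $A$. Also $x\in A_k$, so by dominance $A_k$ is not earlier than $A$. Therefore $A=A_k$.
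\end{proof}

We next show that Steps 1--3 select the right dominant discs.

\begin{proposition}\label{prop:baseline}
On $\cE$ we have $\rho/2\le\hat\rho\le2\rho$ and $w(h)\le\theta/20$. Step~3 keeps exactly the discs $A_1,\dots,A_r$ of Proposition~\ref{prop:dominant}, and
\begin{equation}\label{eq:levels}
|\hat\mu_0-\mu^{(0)}|\le2w(h),\qquad|\hat\mu(A_k)-\mu^{(k)}|\le2w(h).
\end{equation}
When $r=1$, this may require exchanging $R_1$ with the background, in which case the new region has radius in $[\rho,2]$.
\end{proposition}

\begin{proof}
Let $A=B(x,a)$ be dominant with $a\le\min(6/5,2\rho)$. We claim that
\begin{equation}\label{eq:out}
|\out(A)-\mu^{(0)}|\le w(\zeta a).
\end{equation}
If $A=A_k$, the three discs $B(z_i,\zeta a)$ miss $R_k$, because $R_k\subseteq(1+6\zeta)A_k$. All remaining regions have radius at least $a/2$ and interiors disjoint from that of $A^\circ$. Let $y_i$ be the point where the $i$th ray crosses $\partial A^\circ$. Then
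\[
B(z_i,\zeta a)\subseteq B(y_i,16\zeta a)\subseteq B(y_1,a/14).
\]
By Lemma~\ref{lem:three}, at most one of the remaining regions meets $B(y_1,a/14)$. Apply Lemma~\ref{lem:shadow} to $A^\circ$ and this region, with $\gamma=1/3$ and $t=16\zeta a$. The shadow has angular radius at most $C\sqrt\zeta<1/200$, so it contains at most one $y_i$. Two of the three discs therefore lie in the background, and (F2) gives \eqref{eq:out}.

The disc $B(x,\zeta a)\subseteq A^\circ$ is pure. So by \eqref{eq:out}, (F2) and \eqref{eq:visible}, a dominant disc with $a\le\min(6/5,2\rho)$ is significant if and only if it is some $A_k$. If $\rho\le1.1$, the disc $A_k$ of a smallest region satisfies this bound on the radius; hence $A_*$ exists and satisfies it too. If $\rho>1.1$, every tested disc satisfies it. Thus $A_*$, whenever it exists, is some $A_k$, and $\rho/2\le\hat\rho\le2\rho$. If $A_*$ does not exist, then $\rho>1.1$ and the same inequalities hold for $\hat\rho=1$.

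It follows that $\eta\gamma\rho/4\le h\le2\eta\gamma\rho$, and so $w(h)\le\theta/20$. By (F3), every dominant disc of radius at least $\hat\rho/4$ has fitted level within $2w(h)$ of the level of its core. All the $A_k$ are among these discs. It therefore remains only to prove the bound on $\hat\mu_0$. If $A_*$ exists, this follows from \eqref{eq:out}.

Suppose that $A_*$ does not exist. The radii of three discs with disjoint interiors sum to at most $\pi$, since a spherical triangle has perimeter at most $2\pi$. As $\rho>1.1$, we have $r\le2$, and every $A_k$ has radius at least $1$. A flat disc of radius at least $\gamma/4$ contains a pure disc of radius $\gamma/16$: take the concentric one if it meets no region, and otherwise one inside a region that it meets. Its fitted level is therefore within $2w(h)$ of one of the true levels. If it differs from every $\hat\mu(A_k)$, that true level is $\mu^{(0)}$. So we are done if the first choice of $G$ in Step~2 is available.

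That choice is available when $r=2$. Indeed, the great circle through the two centres has an arc of length at least $\gamma$ in the background, so there is a pure background disc of radius $\gamma/2$. It contains a flat disc of radius at least $\gamma/4$, whose fitted level differs from those of $A_1$ and $A_2$. There is no other dominant disc of radius at least $1$, because $2.2+1-7\zeta>\pi$.

Finally, let $r=1$ and let $G$ be the first flat disc, which is dominant and has radius at least $1$. If $G\ne A_1$, its core lies in the background and we are done. Suppose that $G=A_1$. The background contains a flat disc of radius at least $(1-2\zeta)\pi/2$, so $(1+\zeta)\rho_1\ge(1-2\zeta)\pi/2$. The closure of the background is then a disc with radius in $[\rho,2]$. Take it as the region, and take the interior of $R_1$ as the background. This changes neither $\cE$ nor the losses, and $\hat\mu(G)$ is now within $2w(h)$ of the background level.
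\end{proof}

The error of a large pilot may exceed the size of a small neighbour. The linear program brings all regions to the common accuracy $H$. In the coordinates of $A_k$, Lemma~\ref{lem:coord}(a) gives $R_k=D_{b^*}$ with $\|b^*\|\le C\zeta$. Since $u_0\le2000\eta$, all parameters used below have norm at most $2\sqrt{d\zeta}$, so Lemma~\ref{lem:coord} applies to them. Let $y(\xi)$ be the point where the meridian of direction $\xi$ crosses $\partial R_k$, and let
\[
F=\{\xi:y(\xi)\text{ is }5H\text{-free}\}.
\]

\begin{proposition}\label{prop:lp}
On $\cE$, the set $F$ has uniform measure at least $0.99$, we have $\|\check b-b^*\|\le u_0$, and
\begin{equation}\label{eq:mask}
R_k\subseteq\Nhd(\check R_k,H)\subseteq\Nhd(R_k,2H).
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:free}(b), the proportion of $\partial R_k$ that is not $5H$-free is at most $C_d\sqrt\eta$. The set $\partial R_k$ is a round sphere of Euclidean radius at most $2a$, and the map $z\mapsto\xi$ is $C/a$-Lipschitz on it. So $F^c$ has measure at most $C_d\sqrt\eta\le0.01$.

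Put $J_b=T-b^\top V$. Since $\sin a\ge0.45a$, the gradient of $J_b$ on $3A_k$ has norm at most
\[
\frac{\sin\phi}{\sin^2a}+\frac{\sqrt m\,\|b\|}{\sin a}\le\frac{16}a .
\]
A pixel whose average differs from $\hat\mu(A_k)$ is not contained in $R_k$, so it has a point where $J_{b^*}>0$. Hence $b^*$ is feasible, and $\Delta=\check b-b^*$ satisfies $\Delta_0\ge0$.

Let $\xi\in F$ and $y=y(\xi)$. Move a distance $2h$ from $y$ along the outward normal to $R_k$, and take a pixel centred within $\zeta h$ of that point. This pixel lies in the background, so by \eqref{eq:levels} it contributes a constraint. Its centre is within $3h$ of $y$, whence $J_{\check b}(y)\ge-64h/a$. Since $J_{b^*}(y)=0$, we obtain $\Delta^\top V(y)\le64h/a$.

Let $U=(1,\sqrt m\,\xi)$ with $\xi$ uniform. We have $\|V(y(\xi))-U\|\le1/20$ by Lemma~\ref{lem:coord}(b), and $\E\Delta^\top U=\Delta_0\ge0$. Using \eqref{eq:moments}, and the Cauchy--Schwarz inequality on $F^c$, we find
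\[
\frac{\|\Delta\|}{2\sqrt3}\le\frac12\E|\Delta^\top U|\le\E(\Delta^\top U)_+\le\frac{64h}a+\frac{\|\Delta\|}{20}+\frac{\|\Delta\|}{10}.
\]
Thus $\|\Delta\|\le500h/a=u_0$. By Lemma~\ref{lem:coord}(c), every point of $R_k\triangle\check R_k$ is within $4\sqrt d\,au_0=H$ of both discs, which gives \eqref{eq:mask}.
\end{proof}

\begin{proposition}\label{prop:refine}
Condition on a first half-sample for which $\cE$ holds. For every $k$ and $t\ge0$, with conditional probability at least $1-e^{-t}$,
\[
\nu(\hat R_k\triangle R_k)\le\frac{C_\kappa(d+t)}{ns_k}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:mask}, the set $W_k$ meets no other region. By \eqref{eq:levels}, the midpoint of $\hat\mu_0$ and $\hat\mu(A_k)$ lies between $\mu^{(0)}$ and $\mu^{(k)}$, at a distance between $0.4\theta_k$ and $0.6\theta_k$ from each. So for a second-half observation with $X\in W_k$, the mean $\E(Z\mid X)$ is positive on $R_k$, negative off $R_k$, and has absolute value in $[\sqrt{s_k}/4,\sqrt{s_k}]$.

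Fix $l$, write $u=u_l$, and let $b'$ be a point of $\Lambda_l$ nearest to $b^*$. Then $\|b'-b^*\|\le u/(512\kappa^2)$. Say that round $l$ \emph{fails} if $S(b)\ge S(b')$ for some $b\in\Lambda_l$ with $u/2<\|b-b^*\|\le3u$. If $\|b^{(l)}-b^*\|\le u_l$ and the round does not fail, then $\|b^{(l+1)}-b^*\|\le u_{l+1}$, because $b'$ is among the candidates.

Fix such a $b$. For $\xi\in F$, the meridian meets $D_b\triangle R_k$ in an arc within $3H$ of $y(\xi)$. This arc is more than $2H$ from every other region, so it lies in $W_k$ by \eqref{eq:mask}. Lemma~\ref{lem:coord}(d) now gives
\[
P_X\{W_k\cap(D_b\triangle R_k)\}\ge\frac{Mu}{16\kappa},\qquad
P_X(D_{b'}\triangle R_k)\le\frac{Mu}{128\kappa},\qquad
P_X(D_b\triangle D_{b'})\le16\kappa Mu .
\]
The difference $S(b)-S(b')$ is a sum of $\lfloor n/2\rfloor$ independent copies of $Q=Z\one_{W_k}(X)(\one_{D_b}-\one_{D_{b'}})(X)$. By the last display,
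\[
\E Q\le-\frac{\sqrt{s_k}Mu}{128\kappa},\qquad\E Q^2\le16\kappa Mu .
\]
Since $|Q|\le1$, we have $\E e^{\lambda Q}\le\exp(\lambda\E Q+\lambda^2\E Q^2)$ for $0\le\lambda\le1$. Taking $\lambda=\sqrt{s_k}/(4096\kappa^2)$ gives
\[
\PP\{S(b)\ge S(b')\}\le\exp(-c_\kappa ns_kMu).
\]
The lattice cells of the relevant points $b$ lie in a ball of radius $4u$, whose volume is at most $(Cu/\sqrt d)^d$. There are therefore at most $(C\kappa^2)^d$ such points.

Let $u_*=C_\kappa(d+t)/(ns_kM)$ with $C_\kappa\ge1$ large, and let $l_*$ be the first $l$ with $u_l\le u_*$. The algorithm does not stop before reaching $b^{(l_*)}$. The probability that some round $l<l_*$ fails is at most
\[
\sum_{j\ge0}(C\kappa^2)^d\exp(-c_\kappa2^jns_kMu_*)\le e^{-t}.
\]
Otherwise, Proposition~\ref{prop:lp} and induction give $\|b^{(l_*)}-b^*\|\le u_*$. The later rounds move the iterate by at most $4u_*$ in total. Hence $\nu(\hat R_k\triangle R_k)\le20Mu_*$ by Lemma~\ref{lem:coord}(d).
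\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:noise} and \ref{prop:baseline} give $\hat r=r$ on $\cE$. The bound for $L$ follows from Proposition~\ref{prop:refine} and $P_X\le\kappa\nu$.

For $L_n$, use the coordinates \eqref{eq:coord} of $R_k$ itself, which are not random. By Proposition~\ref{prop:dominant} and Lemma~\ref{lem:coord}(a), on $\cE$ we have $\hat R_k=D_b$ in these coordinates, with $\|b\|\le C_d\sqrt\zeta\le\beta_d$. On the event of Proposition~\ref{prop:refine}, Lemma~\ref{lem:coord}(d) gives
\begin{equation}\label{eq:own}
M\|b\|\le8\nu(\hat R_k\triangle R_k)\le\frac{C_\kappa(d+t)}{ns_k}.
\end{equation}
Lemma~\ref{lem:count} then gives $|\hat R_k\triangle R_k|_{\cD}\le C_\kappa(d+t)/s_k$ outside a further event of probability $e^{-t}$. If $r=1$ and the complement of $R_1$ has radius at most $2$, apply that lemma to the complement as well. The total failure probability is at most $3e^{-t}$. Replacing $t$ by $t+\log3$ only changes $C_\kappa$. The simultaneous bound follows with $t=\log(r/\alpha)$.
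\end{proof}

\subsection{Proof of Corollary~\ref{cor:param}}

Take $t=\log(r/\alpha)$ in \eqref{eq:own}, where $M\ge c_d\rho_k^{d-1}$. By Lemma~\ref{lem:coord}(a), the errors in the centre and radius are at most $C_d\rho_k\|b\|$. \qed

\subsection{Proof of Proposition~\ref{prop:sep}}

Propositions~\ref{prop:noise}--\ref{prop:lp} use only the lower bound on $f$. On $\cE$, the set $\Nhd(\check R_k,H)$ contains $R_k$ and, since $2H<\gamma$, meets no other region. Each summand of the criterion is a fixed multiple of $Y_i-\{\hat\mu_0+\hat\mu(A_k)\}/2$. Comparing $\tilde R_k$ with $R_k$ and using \eqref{eq:levels}, we get
\[
0.4\,\theta_k|\tilde R_k\triangle R_k|_{\cD}\le\Bigl|\sum_{i=1}^n\varepsilon_i(\one_{\tilde R_k}-\one_{R_k})(X_i)\Bigr| .
\]
Halfspaces of $\mathbb R^d$ cut out at most $(n+1)^{d+1}$ subsets of the design, and this family is closed under complements. A Gaussian union bound given the design shows that, with probability at least $1-\alpha$, the square of the right-hand side is at most
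\[
2\sigma^2|\tilde R_k\triangle R_k|_{\cD}\log\{2r(n+1)^{d+1}/\alpha\}
\]
for all $k$. The result follows. \qed

\section{Ancillary results}\label{app:B}

\subsection{Minimax lower bounds}

Here the design is uniform, and it is known that $\mu^{(0)}=0$ and that every region has level $\theta$. Let $\rho\le1/10$, and let $x_1,\dots,x_N$ be points at mutual distance at least $5\rho$. A maximal such set has $c_d\rho^{-m}\le N\le C_d\rho^{-m}$.

\begin{proposition}\label{prop:lower}
(a) If $ns\,\nu(B(x_1,\rho))\le\frac14\log N$, then for every estimator $\hat r$ there is a subfamily of the discs $B(x_j,\rho)$ under which
\[
\PP(\hat r\ne r)\ge\tfrac12\bigl(1-e^{-\sqrt N/2}\bigr).
\]
(b) Let $1\le r\le N$ and $ns\rho^{d-1}\ge K_d\log(1/\rho)$ with $K_d$ large. For every estimator $(\hat R_1,\dots,\hat R_r)$ there are discs $R_k\subseteq B(x_k,2\rho)$ of radius at least $\rho$ under which, with probability at least $1/5$,
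\[
\min_\pi\max_{k\in[r]}L(\hat R_{\pi(k)},R_k)\ge\frac{c(d+\log r)}{ns}.
\]
The minimum is over permutations of $[r]$, and $c$ is universal.
\end{proposition}

\begin{proof}
Let $E_1,\dots,E_q$ be disjoint sets of measure $v\le1/2$, with $nsv\le\frac14\log q$. Suppose that independent fair bits decide whether the mean on each $E_j$ is $0$ or $\theta$, and that the mean is known elsewhere. Given the design, these are independent testing problems. Their Bayes errors are
\[
e_j=\Phi\bigl(-\theta|E_j|_{\cD}^{1/2}/(2\sigma)\bigr)\ge\tfrac14\exp\{-\theta^2|E_j|_{\cD}/(4\sigma^2)\},
\]
where $\Phi$ is the standard normal distribution function and the inequality is Le Cam's bound by the Hellinger affinity. Hence $\E e_j\ge\frac14(1-sv)^n\ge\frac14q^{-1/2}$.

Multinomial counts are negatively associated \cite{JP}. In particular, the mean of a product of nonnegative increasing functions of the separate counts is at most the product of the means. The best probabilities of guessing all the bits, and of guessing their parity, are therefore
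\begin{equation}\label{eq:bits}
\E\prod_j(1-e_j)\le e^{-\sqrt q/4}\qquad\text{and}\qquad
\frac12+\frac12\E\prod_j(1-2e_j)\le\frac12+\frac12e^{-\sqrt q/2}.
\end{equation}
Part (a) follows from the second bound with $E_j=B(x_j,\rho)$, since $r$ determines the parity.

The loss in (b) is a pseudometric on configurations. In both constructions below the regions are perturbed only slightly, so the loss between two configurations is attained by the identity permutation.

Suppose first that $\log r\ge d$. Let $R_k$ be either $B(x_k,\rho)$ or the concentric disc whose measure is larger by $v=\log r/(4ns)$. For large $K_d$, this is a small fraction of $\nu(B(x_k,\rho))$. A loss below $v/2$ determines all $r$ choices. By \eqref{eq:bits}, this has average probability at most $e^{-\sqrt r/4}\le e^{-1}$.

Suppose now that $\log r<d$. Fix $R_k=B(x_k,\rho)$ for $k\ge2$. In the coordinates of $A=B(x_1,3\rho/2)$, let $R_1=D_b$, where $b$ is uniform on $\{\pm u/\sqrt d\}^d$ and $u=c_1d/(nsM)$ for a small universal $c_1$. For large $K_d$, Lemma~\ref{lem:coord} applies and these discs are admissible. Put $p(z)=\PP(z\in D_b\triangle A)$. This vanishes outside the strip $\Sigma$ of that lemma. On $\Sigma$ we have $\|V\|^2\le2d$, and Hoeffding's inequality gives $p\le2\exp\{-T^2/(4u^2)\}$.

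Given $X_1=z$, the mutual information between $b$ and $Y_1$ is at most $p\theta^2/(2\sigma^2)$. It is also at most the binary entropy of $p$. So it is at most $2s\sqrt p$, and the information in the whole sample satisfies
\[
\mathcal I\le2ns\int\sqrt p\,d\nu\le CnsMu=Cc_1d .
\]
Let $\tilde b$ index the configuration nearest to the estimate. If the loss is below $Mu/16$, then $\|\tilde b-b\|<u$ by Lemma~\ref{lem:coord}(d), so fewer than $d/4$ signs are wrong. Let $P$ be the probability of this last event. If $\tilde b$ were independent of $b$, its probability would be at most $e^{-\lambda}$, where $\lambda=d/8$. The Donsker--Varadhan inequality, applied to $\lambda$ times its indicator, gives
\[
\lambda P\le\mathcal I+\log(2-e^{-\lambda})\le\mathcal I+3\lambda/4,
\]
where the second step uses $\lambda\ge3/8$. For small $c_1$ we get $P\le4/5$, as required.
\end{proof}

\subsection{Auxiliary lemmas}\label{app:lemmas}

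\begin{lemma}\label{lem:three}
Let $a\le\pi/2$. A disc of radius $a/7$ cannot meet three discs that have disjoint interiors and radii at least $a$.
\end{lemma}

\begin{proof}
Suppose that $B(y,a/7)$ does. Inside each of the three discs take one of radius $a$ that still meets it. The new centres are at least $2a$ apart, and they equal $\exp_y(v_i)$ for tangent vectors with $\|v_i\|\le8a/7$. The exponential map of the sphere is $1$-Lipschitz, so
\[
12a^2\le\sum_{i<j}\|v_i-v_j\|^2\le3\sum_i\|v_i\|^2\le\frac{576}{49}a^2,
\]
which is false.
\end{proof}

\begin{lemma}\label{lem:shadow}
Let $R=B(x,a)$ and $R'=B(x',a')$ have disjoint interiors, with $a,a'\le\pi/2$ and $a+a'\le\pi-\gamma$ for some $\gamma\in(0,1]$. For $0<t\le\gamma a'/7$, the \emph{shadow} $\Sh(t)=\partial R\cap\Nhd(R',t)$ is empty or a closed cap of the sphere $\partial R$. Its angular radius is at most $C\sqrt{t/(\gamma a)}$. If $\Sh(t)\ne\partial R$ and $0<\beta\le1/2$, then the surface measure of $\Sh(\beta t)$ is at most $C_d\sqrt\beta$ times that of $\Sh(t)$.
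\end{lemma}

\begin{proof}
Put $g=\Geo(x,x')$. If the shadow is nonempty, then $a+a'\le g\le a+a'+t\le\pi-\gamma/2$, so $\sin g\ge c\gamma a'$. For $y\in\partial R$, let $\varphi$ be the angle at $x$ between $y$ and $x'$. By the spherical law of cosines, $y\in\Sh(t)$ if and only if
\[
(1-\cos\varphi)\sin a\sin g\le\Psi(t):=\cos(g-a)-\cos(a'+t).
\]
On $[a',a'+t]$ the sine is comparable to $a'$. Thus $\Psi(t)\le Ca't$, which bounds the angular radius.

If $\Sh(\beta t)$ is nonempty, then $g-a\le a'+t/2$. Hence $\Psi(t)\ge ca't$, while $\Psi(\beta t)\le C\beta a't$. The ratio of the two angular radii is therefore at most $C\sqrt\beta$. A cap of angular radius $\varphi$ occupies a proportion of $\partial R$ between $c_d\varphi^{d-2}$ and $C_d\varphi^{d-2}$, and $d-2\ge1$.
\end{proof}

\begin{lemma}\label{lem:free}
Assume (A2), and let $0<t\le c\gamma\rho$ with $c$ small.
\begin{itemize}
\item[(a)] Every point of $\partial R_k$ is within $C\sqrt{t\rho_k/\gamma}$ of a $t$-free point.
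\item[(b)] The proportion of $\partial R_k$ that is not $t$-free is at most $C_d\sqrt{t/(\gamma\rho)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $t_0=2c\gamma\rho$. By Lemma~\ref{lem:three}, the shadows $\Sh(t_0)$ cast on $\partial R_k$ by the other regions are pairwise disjoint. By Lemma~\ref{lem:shadow}, each has angular radius at most $1$. Summing the last assertion of that lemma over these shadows, with $\beta=t/t_0$, proves (b).

The shadows $\Sh(t)$ are finitely many disjoint closed caps of angular radius at most $\varphi=C\sqrt{t/(\gamma\rho_k)}\le1$. Since $d\ge3$, a cap of $\partial R_k$ of angular radius $3\varphi$ is connected and is not contained in any one shadow. It therefore has a point outside all of them. This proves (a).
\end{proof}

For the remaining lemmas, fix $A=B(x,a)$ with $a\le2$ and use the coordinates \eqref{eq:coord}. Let $d\xi$ denote the uniform probability measure on directions, and let $U=(1,\sqrt m\,\xi)$. For a unit vector $e\in\mathbb R^d$,
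\begin{equation}\label{eq:moments}
\E(e^\top U)^2=1,\qquad\E(e^\top U)^4\le3,\qquad\E|e^\top U|\ge1/\sqrt3 .
\end{equation}
The first two follow from $\E\xi_1^2=1/m$ and $\E\xi_1^4=3/\{m(m+2)\}$. The third follows from them by H\"older's inequality.

\begin{lemma}\label{lem:coord}
There is $\beta_d>0$, depending only on $d$, such that the following hold for $\|b\|,\|b'\|\le\beta_d$.
\begin{itemize}
\item[(a)] $D_b$ is a disc whose centre and radius are within $C_da\|b\|$ of those of $A$. Conversely, if $\beta\le\beta_d$, a disc whose centre and radius are within $\beta a$ of those of $A$ equals $D_{b''}$ for some $\|b''\|\le C\beta$.
\item[(b)] $D_b\triangle A\subseteq\{|T|\le|b^\top V|\}\subseteq\Sigma:=\{|T|\le2\sqrt d\,\beta_d\}$. On $\Sigma$ we have $\|V-U\|\le1/20$, and the density of $\nu$ with respect to $dT\,d\xi$ lies in $[M/2,2M]$.
\item[(c)] Each meridian crosses $\partial D_b$ once. It meets $D_b\triangle D_{b'}$ in the arc between the two crossings, whose length is at most $4\sqrt d\,a\|b-b'\|$.
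\item[(d)] $\nu(D_b\triangle D_{b'})\le4M\|b-b'\|$. For any set $F$ of directions of measure at least $0.99$,
\[
\nu\{z\in D_b\triangle D_{b'}:\xi\in F\}\ge M\|b-b'\|/8 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $q=\sin\phi/\sin a$. Direct calculation gives
\[
q(T)^2=1+2T\cos a-T^2\sin^2a,\qquad\frac{d\phi}{dT}=\frac{\sin a}{q},\qquad d\nu=Mq^{m-2}\,dT\,d\xi .
\]
The range of $T$ contains $[-1/2,1/2]$. On $|T|\le1/4$ we have $q\ge1/2$ and $|q'|\le2$, and $q(0)=1$. Everywhere $\|V\|\le\sqrt d(1+|T|)$, so $|T|\le|b^\top V|$ implies $|T|\le2\sqrt d\|b\|$. These facts give (b) for small $\beta_d$.

Along a meridian, $T-b^\top V$ has the sign of $T$ outside $\Sigma$ and is strictly increasing on $\Sigma$. It therefore has a single zero $T_b=T_b(\xi)$, which solves $T_b=b_0+\sqrt m\,q(T_b)b_\perp^\top\xi$. Subtracting the equations for $b$ and $b'$ gives
\[
T_b-T_{b'}=(b-b')^\top U+\sqrt m\{q(T_b)-1\}(b-b')_\perp^\top\xi+\sqrt m\{q(T_b)-q(T_{b'})\}(b'_\perp)^\top\xi .
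\]
The last two terms are together at most $C_d\beta_d(\|b-b'\|+|T_b-T_{b'}|)$ in absolute value. For small $\beta_d$ it follows that
\[
|T_b-T_{b'}-(b-b')^\top U|\le\|b-b'\|/20 .
\]
Since $\|U\|=\sqrt d$ and $d\phi/dT\le2a$, this proves (c). By \eqref{eq:moments}, and the Cauchy--Schwarz inequality on $F^c$,
\[
\int|T_b-T_{b'}|\,d\xi\le2\|b-b'\|,\qquad
\int_F|T_b-T_{b'}|\,d\xi\ge\Bigl(\frac1{\sqrt3}-\frac1{10}-\frac1{20}\Bigr)\|b-b'\|\ge\frac{\|b-b'\|}4 .
\]
Together with (b), this proves (d).

Finally,
\[
D_b=\{z:(x+\sqrt m\sin a\,b_\perp)^\top z\ge\cos a-b_0\sin^2a\}.
\]
This is a disc centred within $\sqrt m\,a\|b\|$ of $x$, and (c) with $b'=0$ controls its radius. Conversely, consider the disc of radius $a'$ centred at $x\cos g+e\sin g$, where $e\perp x$ is a unit vector. Its parameter is
\[
b_0=\frac{\cos a-\cos a'/\cos g}{\sin^2a},\qquad b_\perp=\frac{e\tan g}{\sqrt m\sin a}.
\]
Both parts have norm at most $C\beta$ when $g\le\beta a$ and $|a'-a|\le\beta a$. This proves (a).
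\end{proof}

\begin{lemma}\label{lem:count}
Assume (A1). For $u>0$ and $t\ge0$, with probability at least $1-e^{-t}$,
\[
\sup_{\|b\|\le\min(u,\beta_d)}|D_b\triangle A|_{\cD}\le C(\kappa nMu+d+t).
\]
\end{lemma}

\begin{proof}
Put $\psi=\one_\Sigma\min(1,u^2/T^2)$ and $\Gamma=\sum_{i=1}^n\psi(X_i)V(X_i)V(X_i)^\top$. By Lemma~\ref{lem:coord}(b), treating $|T|\le u$ and $|T|>u$ separately,
\[
\one_{D_b\triangle A}\le\psi+\psi\,(b^\top V)^2/u^2 .
\]
The first coordinate of $V$ is $1$, so the supremum is at most $2\|\Gamma\|_{\mathrm{op}}$.

Fix a unit vector $e$. The even moments of $\sqrt m\,\xi_1$ are at most those of a standard normal variable. Hence $\int\exp\{c(e^\top V)^2\}\,d\xi\le2$ for each fixed $T$ in the strip. Using $e^{\psi y}-1\le\psi(e^y-1)$ and Lemma~\ref{lem:coord}(b), we get
\[
\E\exp\{c\psi(X_1)(e^\top V(X_1))^2\}\le1+2\kappa M\int_{\mathbb R}\min(1,u^2/T^2)\,dT=1+8\kappa Mu .
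\]
Therefore $\PP(c\,e^\top\Gamma e>8\kappa nMu+y)\le e^{-y}$. There is a $1/4$-net of the unit sphere of $\mathbb R^d$ with at most $9^d$ points, and $\|\Gamma\|_{\mathrm{op}}$ is at most twice the maximum of $e^\top\Gamma e$ over this net. Take $y=t+d\log9$.
\end{proof}

\section{Time complexity}\label{app:C}

Fix $d$ and $\kappa$, and count real arithmetic, elementary functions and rounding at unit cost. Take the centres of $\cN$ to be radial projections of regular grids on the faces of $[-1,1]^d$, so that nearby centres can be found by rounding. If $w(h)=\infty$ the output is empty, so only discs of radius at least $n^{-1/m}/2$ matter. There are $O(n)$ of these, with $O(\log n)$ distinct radii.

A point lies in $O(1)$ discs of each radius, and a disc meets $O(1)$ discs of each radius at least its own. All averages, flat discs and dominant discs are therefore found in $O(n\log n)$ operations, and Steps 1--3 cost no more.

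Each point of the sphere lies in $O(\log n)$ of the discs $2A_k$. The linear programs thus have $O(n\log n)$ constraints in total, and a linear program in a fixed number of variables can be solved in time linear in the number of constraints \cite{Megiddo}. Step~5 has $O(\log n)$ rounds for each region, and each round evaluates $O(1)$ candidates on the observations in $2A_k$. The total cost of Algorithm~\ref{alg} is $O(n\log^2n)$.

\end{document}
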